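# The stability limit of the CCA–RLS learning rule for high-dimensional Gaussian data sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The CCA–RLS rule of Vía, Santamaría and Pérez extracts the main canonical vector of $M$ data sets with $M$ recursive least squares (RLS) filters, trained on the average of their own outputs. We ask how small its forgetting factor $\lambda$ can be. We consider i.i.d. real Gaussian samples, data sets of the same large dimension $d$ with bounded conditioning and a fixed number of correlated components, and $\lambda=1-\gamma/d$. When the data sets share one noiseless signal and satisfy no other exact linear relation, we prove a zero–one law. If
$$\int_0^1 v^{-2/M}(1-e^{-\gamma v})\,dv<\frac{M}{M-1},$$
the rule converges to the solution almost surely from every nondegenerate initialization. If the inequality is reversed, it converges to the solution with probability zero, unless it starts there. For two data sets the limit is $\gamma\approx4.14$. For noisy data, a similar integral gives the threshold for the existence of steady states with the correct eigenvalue, and their error in closed form. We do not prove that these noisy steady states are attracting.

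*Keywords:* Canonical correlation analysis (CCA); Recursive least squares (RLS); Forgetting factor; Stability; Random matrices

## 1. Introduction

Canonical correlation analysis (CCA) looks for projections of two data sets that agree as closely as possible (Hotelling, 1936). Its maximum variance version does the same for $M$ data sets (Kettenring, 1971). Vía, Santamaría, and Pérez (2007) turned the latter problem into an on-line rule, CCA–RLS. Each data set has its own RLS filter, and the average of the filter outputs serves as a common reference signal. No cross-correlation matrix is stored, and only the forgetting factor $\lambda$ has to be tuned.

How small can $\lambda$ be? An ordinary RLS filter with Gaussian inputs and a noiseless reference converges for every $\lambda$. The analysis of Vía et al. (2007) suggests the same for CCA–RLS, since it rests on an ordinary differential equation (ODE) in which $\lambda$ does not appear. However, that ODE describes the limit $\lambda\to1$ at fixed dimension. It does not see that the estimation error of each filter returns to all the filters as noise in the reference.

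To our knowledge, the available results do not answer the question. Least squares schemes that feed on their own estimates have long been studied with decreasing gains (Ljung, 1977). The recent guarantees for streaming CCA concern other algorithms (Bhatia et al., 2018; Gao et al., 2019). When the memory is proportional to the dimension, the spectrum of an exponentially weighted covariance matrix is known (Pafka, Potters, & Kondor, 2004), and least squares filters without output feedback have been analyzed (Vakili & Hassibi, 2008; Xiao & Honig, 2005). Closest in spirit, Wang, Eldar, and Lu (2018) found a phase transition in the discount parameter of a subspace tracker, in which the inverted matrix has fixed size. In CCA–RLS the inverted matrices are large and random, and the reference depends on the samples from which they were built.

In this paper we find the exact limit for large Gaussian data sets of equal dimension with finitely many correlated components. It is determined by an explicit loop gain $\Gamma$. For a noiseless common signal, with no other exact relation among the data, $\Gamma=1$ separates almost sure convergence from almost sure failure. For noisy data, it separates the existence of a steady state with the correct eigenvalue from its nonexistence.

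The main tool is an energy relation, obtained by following the whole ridge regression path of each filter and integrating along it with a suitable weight. Energy arguments are classical in adaptive filtering (Sayed, 2003), and resolvents of a fixed covariance have been used to close the dynamics of stochastic gradient methods (Collins-Woodfin et al., 2024). Here the resolvent itself evolves with the data. A second functional adapts the relative entropy idea of Michel, Mischler, and Perthame (2005).

Section 2 recalls the algorithm and fixes the model, and Section 3 states the results. The energy relations are derived in Section 4 and applied in Sections 5 and 6. Section 7 gives numerical values and comparisons, and Section 8 concludes.

We use the following notation:

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\lVert y\rVert_Q^2$ | $y^TQy$ |
| $c,\ C$ | Positive constants independent of $d$, which may change between formulas |
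| $o_P(1),\ O_P(1)$ | Vanishing, or bounded, in probability as $d\to\infty$ |

## 2. Review of the CCA–RLS algorithm

### 2.1. Main CCA solution and learning rule

Let $x(n)=[x_1^T(n),\dots,x_M^T(n)]^T$ have covariance $R$, and let $D$ be the block-diagonal part of $R$, with blocks $R_{kk}$. The main CCA solution is the unit vector $h$ with the largest eigenvalue $\beta$ in
$$\tfrac1M Rh=\beta Dh .$$
The generalized canonical correlation $\rho$ is defined by $M\beta=1+(M-1)\rho$.

Write $\varepsilon=1-\lambda$. A *bank* of RLS filters with references $z_1,\dots,z_M$ is the recursion
$$\begin{aligned}\Psi_k(n)&=\lambda\Psi_k(n-1)+\varepsilon x_k(n)x_k^T(n),\\ \Psi_k(n)w_k(n)&=\lambda\Psi_k(n-1)w_k(n-1)+\varepsilon x_k(n)z_k(n).\end{aligned}\tag{1}$$
We stack the $w_k$ into $w$, and the $\Psi_k$ into a block-diagonal matrix $\Psi$. CCA–RLS is the bank with
$$z_k(n)=\tfrac1M x^T(n)\hat h(n-1),\qquad \hat\beta=\|w\|,\qquad \hat h=w/\hat\beta .\tag{2}$$
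This is Eqs. (13)–(16) of Vía et al. (2007) for the main solution, which deflation does not affect.

An initialization $w(0)=\hat\beta(0)\hat h(0)$ is *nondegenerate* if $\Psi(0)\succ0$, $\hat\beta(0)\ge0$, $\|\hat h(0)\|=1$ and $R\hat h(0)\neq0$. For the data below, with $d\ge2$, we then have $w(n)\ne0$ for all $n\ge1$ almost surely.

### 2.2. Data model

We fix $M\ge2$ and $\gamma>0$, and make the following assumptions.

**A.1.** The samples are i.i.d. real zero-mean Gaussian vectors, and each $x_k$ has dimension $d$.

**A.2.** The eigenvalues of $D$ lie in a fixed compact subset of $(0,\infty)$.

**A.3.** After a suitable whitening of each data set, only its first $r$ coordinates are correlated with the other sets. Neither $r$ nor the covariance $R_0$ of these $Mr$ coordinates depends on $d$. The largest eigenvalue of $R_0$ is simple.

**A.4.** $\lambda=1-\gamma/d$.

The proofs use whitened coordinates. This leaves (1) unchanged and replaces the norm in (2) by a uniformly equivalent norm $\|\cdot\|_*$, with $\|h\|_*=1$. If $S^T$ selects the $Mr$ correlated coordinates, then $R=I+S(R_0-I)S^T$, and $h$ lies in the range of $S$.

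## 3. The stability limit

Define
$$a=\frac1{M\beta},\qquad \chi=(1-a)^2+(M-1)a^2,$$
$$A=\int_0^1v^{-2a}(1-e^{-\gamma v})\,dv,\qquad \Gamma=\chi A .\tag{3}$$
By A.3, $a<1$. As $\gamma$ grows, $\Gamma$ increases from $0$ to a limit larger than $1$, possibly infinite. Hence $\Gamma=1$ at a unique $\gamma^*=\gamma^*(M,\rho)$.

### 3.1. Noiseless common signal

When $\rho=1$, the outputs $x_k^Th_k$ coincide. This gives $M-1$ linear relations among the data, and $a=1/M$, $\chi=1-1/M$.

**Theorem 1.** *Assume A.1–A.4, $\rho=1$, $\operatorname{rank}R=Md-M+1$ and $\Gamma\neq1$. There is $d_0$ such that the following holds for every $d\ge d_0$ and every nondegenerate initialization.*

*(a) If $\Gamma<1$, then almost surely $w(n)$ converges to $h$ or to $-h$, with error $O(e^{-cn/d})$ as $n\to\infty$.*

*(b) If $\Gamma>1$ and $w(0)\ne\pm h$, then almost surely $\hat h(n)$ converges neither to $h$ nor to $-h$.*

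The threshold depends neither on the coloring of the data sets nor on the remaining canonical correlations.

### 3.2. Noisy data

When $\rho<1$, a constant forgetting factor leaves a residual error. Consider one run for each $d$, of length $N_d$ with $N_d/d\to\infty$. Suppose that $\Psi(0)$ has its stationary law. Suppose also that $w(0)\ne0$ is independent of the later samples, and that every moment of $\|w(0)\|$ is bounded in $d$.

Let $\langle\cdot\rangle$ denote the expectation of the time average over the run. We call such a sequence of runs a *locked regime* if $\langle(\hat\beta-\beta)^2\rangle\to0$.

**Theorem 2.** *Assume A.1–A.4 and $\rho<1$. A locked regime exists if $\Gamma<1$, and none exists if $\Gamma>1$. In every locked regime, in the original coordinates,*
$$\frac{\langle (h^TDw)^2\rangle}{h^TDh\,\langle w^TDw\rangle}\longrightarrow\frac{1-\Gamma}{1-\Gamma+(\beta^{-1}-1)A}.\tag{4}$$

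Thus the alignment with the true solution falls continuously to zero at $\gamma^*$.

## 4. Energy relations for a bank of RLS filters

### 4.1. The autocorrelation estimates

For $0\le v<1$ put
$$u=e^{-\gamma(1-v)},\qquad g=\frac{u^{-1}-1}{\gamma},\qquad \zeta=\frac vg,\qquad \varphi=ug .$$
We write $u_0,g_0$ for the values at $v=0$. The map $v\mapsto\zeta$ increases from $0$ to $\infty$, and $\varphi$, $g$ and $(1+\zeta)^{-1}$ are all comparable to $1-v$. Direct calculation gives
$$\varphi\,\frac{d\zeta}{dv}=\zeta+u,\qquad \frac u\zeta=\frac\varphi v,\qquad \frac{u_0}{u}=e^{-\gamma v}.\tag{5}$$

Let $G=(\Psi+\zeta I)^{-1}$, with blocks $G_k$, and let $K=\max(2,\|\Psi\|,\|\Psi^{-1}\|)$. Consider the approximations
$$\tfrac1d\operatorname{Tr}G_k\approx g,\qquad \tfrac1d\operatorname{Tr}(\Psi_k^{-1}G_k)\approx\frac{g_0-g}{\zeta},\qquad S^TGS\approx gI .\tag{6}$$
Let $\eta_0(\Psi)$ be the supremum, over $k$ and $\zeta>0$, of their errors multiplied by $1+\zeta$.

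**Lemma 1.** *Under the stationary law of $\Psi$, each moment of $K$ is bounded as $d\to\infty$, and $\Pr(K>K_0-1)\le e^{-cd}$ for some constant $K_0$. Moreover, $\eta=\eta_0+\sqrt\varepsilon+(K-K_0)_+$ tends to zero in every $L^q$, $q<\infty$.*

The limit $g$ corresponds to the spectrum found by Pafka et al. (2004). A proof is included in Appendix A.

From now on, $\omega$ denotes any quantity bounded in norm by $CK^C\eta$. In particular, any fixed power of $K$ is at most $C+\omega$.

Two solutions of the first recursion in (1) differ by $\lambda^n$ times their initial difference. Also, $K$ and $\eta$ have local Lipschitz constants polynomial in $K$, and $K$ grows subexponentially along the stationary solution. By the ergodic theorem, the time averages of $K^C$, $\eta$ and $K^C\eta$ therefore converge almost surely to their stationary means, uniformly for $\Psi(0)\succ0$ in compact sets.

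### 4.2. The regularization path

Consider any bank whose references are, given the past, zero-mean and jointly Gaussian with the next sample. With expectations conditional on the past, define
$$p_k=E[x_kz_k],\qquad \sigma^2=\sum_kE(z_k-x_k^Tw_k)^2,\qquad \mu^2=\|w\|^2+\sigma^2 ,$$
and stack the $p_k$ into $p$. For a function $F$ of the state, $\Delta F$ is its one-step increment and $\mathcal DF=E[\Delta F]/\varepsilon$ is its drift.

We follow the ridge solutions and two of their projections:
$$w_v=G\Psi w,\qquad P(v)=w^Tw_v,\qquad \theta_v=S^Tw_v .$$
We also write $\theta=S^Tw$ and $w_\perp=w-S\theta$. Since $w-w_v=\zeta Gw$,
$$\|G\|\le CK\varphi,\qquad \|w_v\|\le CK\varphi\|w\|,\qquad \|w-w_v\|\le CKv\|w\|.\tag{7}$$

**Lemma 2.** *Uniformly in $0<v<1$,*
$$\mathcal Dw_v=\varphi\Big[\partial_vw_v+\frac{\zeta Gp}{v}+\omega\mu\Big],\tag{8}$$
$$\mathcal DP=\varphi\Big[\partial_vP+\frac{(w-w_v)^T(2p-w)+(1-e^{-\gamma v})\sigma^2}{v}+\omega\mu^2\Big].\tag{9}$$
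*The conditional $L^2$ norms of $\Delta\theta_v$ and $\Delta P$ are at most $CK^C\varepsilon\varphi\mu$ and $CK^C\varepsilon\varphi\mu^2$, respectively. The same statements hold for each filter separately.*

**Proof.** Fix one filter and drop its index. Let $\tilde G=(\lambda\Psi+\zeta I)^{-1}$ and $\tilde w=w_v-\varepsilon\zeta\tilde Gw_v$. The matrix inversion lemma gives
$$\Delta w_v=-\varepsilon\zeta\tilde Gw_v+\frac{\varepsilon\tilde Gx\,(z-x^T\tilde w)}{1+\varepsilon x^T\tilde Gx},\tag{10}$$
and $\Delta w$ is the case $v=0$.

We have $\zeta\|G\|\le1$ and $\|\tilde G-G\|\le2\varepsilon\|G\|$. Linear forms in $(x,z)$ are Gaussian, and a quadratic form $\varepsilon x^TBx$ differs from $\varepsilon\operatorname{Tr}B$ by at most $C_q\sqrt\varepsilon\|B\|$ in $L^q$. Hölder's inequality and (7) now give the bounds on the increments. Together with (6), they also allow the following replacements within the stated errors:

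- $\tilde G$ by $G$, and $\tilde w$ by $w_v$;
- $(1+\varepsilon x^T\tilde Gx)^{-1}$ by $u$;
- $\varepsilon x^T\Psi^{-1}Gx$ by $(u_0^{-1}-u^{-1})/\zeta$.

The drift of $w_v$ becomes $-(\zeta+u)Gw_v+uGp$. This is (8), by (5) and $\partial_\zeta w_v=-Gw_v$.

Next, $\Delta P=w^T\Delta w_v+w_v^T\Delta w+\Delta w^T\Delta w_v$. The first term contributes $\varphi\,\partial_vP+uw^TGp$ to the drift. The second contributes $u_0w^TG(p-w)$, since $\Psi^{-1}w_v=Gw$. The third contributes
$$\frac{u-u_0}{\zeta}E[(z-x^Tw)(z-x^Tw_v)]=(u-u_0)\Big[\frac{\sigma^2}{\zeta}+w^TG(p-w)\Big].$$
The sum is $\varphi\,\partial_vP+uw^TG(2p-w)+(u-u_0)\sigma^2/\zeta$, which is (9). □

Letting $v\to0$ in (8) and (9) gives
$$\begin{aligned}\mathcal D\|w\|^2&=2u_0w^T\Psi^{-1}(p-w)+(1-u_0)\sigma^2+\omega\mu^2,\\ \mathcal D\|w_\perp\|^2&=2u_0w_\perp^T\Psi^{-1}(p-w)+(1-u_0)\sigma^2+\omega\mu^2.\end{aligned}\tag{11}$$
These equations are not closed, because $w$ and $\Psi$ are dependent. Integrating along the path removes this difficulty.

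### 4.3. Two energy functionals

Let $0\le a<1$, $\kappa\ge0$ and $j_\kappa(v)=\exp(-\kappa\int_0^v\varphi^{-1})$. Let $Q\succ0$ be a bounded $Mr\times Mr$ matrix. Define
$$V_\kappa=\int_0^1\frac{v^{1-2a}j_\kappa P}{\varphi}\,dv,\qquad V=V_0,\qquad U=\int_0^1\frac{v^{-a}\|\theta_v\|_Q^2}{(1-v)\varphi}\,dv .$$
The eigenvalues of $G\Psi$ lie between $\varphi/(CK)$ and $CK\varphi$. Hence, for fixed $\kappa$,
$$\frac{\|w\|^2}{CK}\le V_\kappa\le CK\|w\|^2,\qquad 0\le U\le CK^2\|w\|^2 .\tag{12}$$
Put
$$A_\kappa=\int_0^1v^{-2a}j_\kappa\,(1-e^{-\gamma v})\,dv,\qquad I_\kappa=\kappa\int_0^1\frac{v^{1-2a}j_\kappa}{\varphi}\,dv,\qquad I_0=1 .$$
Both are continuous in $\kappa\ge0$. Since $1-e^{-\gamma v}\le\gamma v$ and $\gamma\varphi\le1$, we have $\kappa A_\kappa\le I_\kappa$.

**Lemma 3.** *For the bank, and for each filter separately,*
$$\mathcal DV_\kappa=\kappa V_\kappa-I_\kappa\|w\|^2+A_\kappa\sigma^2+2(p-aw)^T\!\int_0^1v^{-2a}j_\kappa\,(w-w_v)\,dv+\omega\mu^2.\tag{13}$$
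*Suppose in addition that $p=aw+S(T-aI)\theta+\xi$, with $T$ bounded. Then, with $y=\theta_v/(1-v)$,*
$$\mathcal DU\le-\int_0^1v^{-a}\big(\|y-T\theta\|_Q^2+\|\theta\|_Q^2-\|T\theta\|_Q^2\big)dv+\omega\mu^2+CK^C\|w\|\|\xi\|.\tag{14}$$

**Proof.** Let $W=\|w\|^2-P$. Then
$$(w-w_v)^T(2p-w)=2(w-w_v)^T(p-aw)+(2a-1)W .$$
The weight has been chosen so that
$$v^{1-2a}\partial_vP+(2a-1)v^{-2a}W=-\partial_v(v^{1-2a}W).$$
Here $W=O(v)$ at $0$ and $W(1)=\|w\|^2$, while $j_\kappa(1)=0$ for $\kappa>0$. Integration of (9) by parts gives (13).

For (14), use (8), (6) and the form of $p$. Up to the stated errors,
$$\varphi^{-1}\mathcal D\theta_v=(1-v)\partial_vy+\frac{a(1-v)}{v}(\theta-y)+T\theta-y .$$
The squared increments of $\theta_v$ contribute only $\omega\mu^2$. Thus $\mathcal DU$ is the integral of $2v^{-a}y^TQ$ times this expression. Integration by parts gives
$$2\int_0^1v^{-a}(1-v)\,y^TQ\,\partial_vy\,dv=\int_0^1v^{-a}\Big(1+\frac{a(1-v)}v\Big)\big(\|y\|_Q^2-\|\theta\|_Q^2\big)dv .$$
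Adding the other terms yields the integral in (14), together with the nonpositive term $-a\int_0^1v^{-a-1}(1-v)\|y-\theta\|_Q^2\,dv$. □

The integral in (13) will be controlled through $Z=\|\theta\|^2+\int_0^1\|\theta_v\|^2dv$. Splitting at any $v_0\in(0,1)$ and using (7),
$$\int_0^1v^{-2a}\|\theta-\theta_v\|\,dv\le CKv_0^{2-2a}\|w\|+Cv_0^{-2a}\sqrt Z.\tag{15}$$

### 4.4. Integration over a finite interval

Measure time by $t=\varepsilon n$. Call an interval of fixed length *regular* if $K\le K_0$ throughout it and $\varepsilon\sum\eta\le\bar\eta^{1/2}$, where $\bar\eta$ is the stationary mean of $\eta$. By Section 4.1, irregular intervals have stationary probability $o(1)$. Their long-run frequency along a trajectory is almost surely $o(1)$ as well.

Consider finitely many banks driven by the same data, with bounded initial vectors and $\sum\mu^2\le C(1+\sum\|w\|^2)$. Stop them at the first violation of regularity.

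By (12) and (13), $\mathcal D\sum V\le C(1+\sum V)$. The maximal inequality for supermartingales shows that the vectors stay $O_P(1)$. The $\omega$ terms then accumulate to $o_P(1)$. By Lemma 2 and Doob's inequality, the martingale parts of the functionals in (11), (13) and (14) are $O_P(\sqrt\varepsilon)$.

Consequently, on a regular interval these relations can be integrated like differential equations and inequalities in $t$. The error is $o_P(1)$, uniformly in time and in the initial state.

## 5. Convergence analysis

In this section we prove Theorem 1, so $a=1/M$.

### 5.1. The error equation

Since $x_k^Th_k=ax^Th$, the error $\delta=w-h$ is itself a bank, with reference $ax^T(\hat h-h)$. All the functionals in this section refer to $\delta$.

We always have $\|\hat h-h\|\le C\|\delta\|$, and hence $\mu\le C\|\delta\|$. Near the solution,
$$\hat h-h=\Pi\delta+O(\|\delta\|^2),\qquad \Pi=I-h\ell^T,$$
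where $\ell$ is the gradient of $\|\cdot\|_*$ at $h$, so that $\ell^Th=1$. By rotating the uncorrelated coordinates of each set and increasing $r$ by one, we may assume that $\ell$ lies in the range of $S$.

For $\|\delta\|\le\varepsilon$ the quadratic remainder is absorbed into $\omega$. Up to that remainder,
$$p=aR\Pi\delta=a\delta+S(T-aI)\theta,\qquad \sigma^2=\chi\|\delta_\perp\|^2+O(\|\theta\|^2),\tag{16}$$
where $T=aR_0-S^Th\ell^TS$.

The matrix $T$ is bounded and has the eigenvalues of $aR_0$, with $1$ replaced by $0$. Therefore $Q=\sum_{i\ge0}(T^i)^TT^i$ is bounded uniformly in $d$, and $Q-T^TQT=I$. Lemma 3 gives
$$\begin{aligned}\mathcal DV&=(\Gamma-1)\|\delta\|^2+O(\|\theta\|\|\delta\|)+\omega\|\delta\|^2,\\ \mathcal DU&\le-cZ+\omega\|\delta\|^2 .\end{aligned}\tag{17}$$

### 5.2. Convergence below the limit

Let $\Gamma<1$ and $L=V+\Lambda U$, with $\Lambda$ a large constant. By (12) and (17), as long as $\|\delta\|\le\varepsilon$,
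$$\mathcal DL\le\alpha(\Psi)L,\qquad \alpha=-c+CK^C\eta .$$
For large $d$ the stationary mean of $\alpha$ is below $-c/2$. The process
$$Y(n)=L(n)\exp\Big(-\varepsilon\sum_{l<n}\alpha(\Psi(l))\Big),$$
stopped when $\|\delta\|$ first exceeds $\varepsilon$, is a nonnegative supermartingale.

By (12) and Section 4.1,
$$\|\delta(n)\|^2\le B\,Y(n)e^{-c\varepsilon n/4},$$
where one almost surely finite random variable $B$ serves for all $\Psi(0)$ near $I$. Choose $B_0$ with $\Pr(B>B_0)\le1/4$. The maximal inequality gives $\Pr(\sup Y>4L(0))\le1/4$.

Hence, if $4B_0L(0)<\varepsilon^2$, then with probability at least $1/2$ the process never stops and $\delta$ decays at the claimed rate. By symmetry, this holds on a neighborhood of each of the states $(\Psi,w)=(I,\pm h)$. Appendix B deduces almost sure convergence from every nondegenerate initialization, which proves part (a).

### 5.3. Failure above the limit

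Let $\Gamma>1$. Eq. (17) is not sufficient here, because the term in $\theta$ could offset the growth. We cancel that term by comparison with a slightly less noisy bank.

**Lemma 4.** *There is a constant $t_0$ with the following property. Uniformly over initial states with $0<\|\delta\|\le\varepsilon^2$, the probability that the next interval of length $t_0$ is regular, but $\|\delta\|$ does not grow by a factor of at least $e$ over it, tends to zero as $d\to\infty$.*

**Proof.** Divide $\delta$ by its initial norm and use Section 4.4. The unscaled error stays below $\varepsilon$ except with probability $o(1)$, so (16) applies. The constants below do not depend on $t_0$.

*Step 1: a comparison bank.* Choose $\vartheta\in(0,1)$ such that $\chi'=(1-a)^2+\vartheta^2(M-1)a^2$ satisfies $\chi'A>1$. By continuity and $\kappa A_\kappa\le I_\kappa$, there is $\kappa>0$ with $\chi'A_\kappa=I_\kappa$.

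Let $\delta'$ be the bank with the same data and initial state as $\delta$, and with references
$$z_k'=x_k^Tp_k'+\vartheta\,(ax^T\Pi\delta'-x_k^Tp_k'),\qquad p'=aR\Pi\delta' .$$
The term in parentheses is uncorrelated with $x_k$, so $E[x_kz_k']=p_k'$. The coordinates selected by $S$ are independent of the others. Hence there is a bounded quadratic form $f$ such that
$$\sigma'^2=\chi'\|\delta'\|^2+f(\theta'),$$
$$\sigma^2\ge\chi'\|\delta\|^2+f(\theta)+(\chi-\chi')\|\delta_\perp\|^2+\omega\|\delta\|^2.$$

*Step 2: cancellation.* The difference $\delta-\delta'$ is a bank that starts at zero and whose vector $p$ has the form in (16). By (14),
$$\int_0^{t_0}Z(\delta-\delta')\,dt=o_P(1).$$
Write (13) for $\delta$ and for $\delta'$. In each, the terms $-I_\kappa\|\cdot\|^2$ and $\chi'A_\kappa\|\cdot\|^2$ cancel. By (15), applied to $\delta-\delta'$, the terms involving $\theta$ and $\theta_v$ differ between the two equations by $o_P(1)$ in $L^1(dt)$.

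We subtract the equations, integrate with the factor $e^{-\kappa t}$, and use $V_\kappa(\delta')\ge0$. This gives
$$C\|\delta(t)\|^2\ge V_\kappa(\delta(t))\ge c\int_0^t\|\delta_\perp\|^2ds-o_P(1).\tag{18}$$

*Step 3: growth.* Since $(I-T)^{-1}$ is bounded, $\sigma^2\ge\|p-\delta\|^2\ge c\|\delta\|^2$. Up to $\omega$ terms, (11) therefore gives
$$\mathcal D\|\delta\|^2\ge-C\|\delta\|^2,\qquad \mathcal D\|\delta_\perp\|^2\ge c\|\delta\|^2-C\|\delta_\perp\|^2 .$$
Thus $\int_0^1\|\delta_\perp\|^2ds\ge c-o_P(1)$. By (18), $\|\delta(t)\|^2\ge c-o_P(1)$ for $1\le t\le t_0$.

On the other hand, (17) gives $\int_0^{t_0}\|\theta\|^2ds\le C+o_P(1)$. Substituting $\|\delta_\perp\|^2=\|\delta\|^2-\|\theta\|^2$ in (18), we obtain
$$\|\delta(t_0)\|^2\ge c\,t_0-C-o_P(1).$$
It remains to take $t_0$ large. □

We must also bound the losses on the other intervals. Let $b(n)$ be the negative part of $\log(\|\delta(n+1)\|/\|\delta(n)\|)$. We claim that its conditional $L^q$ norms are at most $C_q\varepsilon K^2$.

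By (10), $H=2\delta^T\Delta\delta/\|\delta\|^2$ has conditional $L^q$ norms at most $C_q\varepsilon K$. On the event $|H|\le1/2$ we have $b\le|H|$.

The complementary event has probability at most $C_q(\varepsilon K)^{2q}$. To treat it, let $\delta_k$ be the largest block. Since $\Delta\delta_k$ is parallel to $\Psi_k^{-1}x_k$,
$$\|\delta(n+1)\|\ge M^{-1/2}K^{-2}\|\delta(n)\|\sin\angle(\Psi_k\delta_k,x_k).$$
The logarithm of this sine has moments bounded uniformly in $d\ge2$. The claim follows from the Cauchy–Schwarz inequality. The same bound shows that $\delta(n)$ almost surely never vanishes.

By the strong law for martingales and Section 4.1,
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}b(n)^2\le C\varepsilon^2\quad\text{almost surely.}\tag{19}$$

Now consider the event $\hat h(n)\to h$. From (1),
$$\|\Psi(n)\delta(n)\|\le\lambda^n\|\Psi(0)\delta(0)\|+C\varepsilon\sum_{l=1}^n\lambda^{n-l}\|x(l)\|^2\|\hat h(l-1)-h\|.$$
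Since $\varepsilon\sum_l\lambda^{n-l}\|x(l)\|^2\le\operatorname{Tr}\Psi(n)$, it follows that $\delta(n)\to0$ along the times with $K\le K_0$.

Divide time into intervals of $n_0=\lceil t_0/\varepsilon\rceil$ steps. All but finitely many regular intervals start with $\|\delta\|\le\varepsilon^2$. By Lemma 4 and the strong law for martingales, the intervals without growth by a factor $e$ have upper frequency at most $f_d$, where $f_d\to0$.

By (19) and the Cauchy–Schwarz inequality, along multiples $N$ of $n_0$,
$$\liminf_{N\to\infty}\frac{\log\|\delta(N)\|}{N}\ge\frac{1-f_d}{n_0}-C\varepsilon\sqrt{f_d}.$$
The right side is positive for large $d$. This contradicts $\delta\to0$ at the starts of the regular intervals. The event therefore has probability zero. The same argument applies to $-h$, and part (b) follows. □

## 6. Steady-state analysis

Here we prove Theorem 2. We take $a=1/(M\beta)$, $T=aR_0$ and $Q=I$. The matrix $T$ is positive semidefinite, with simple largest eigenvalue $1$.

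### 6.1. Error in a locked regime

The minimum of the least squares cost solved by (1) is nonnegative. Therefore
$$w^T(n)\Psi(n)w(n)\le\lambda^nw^T(0)\Psi(0)w(0)+\varepsilon\sum_{l=1}^n\lambda^{n-l}\sum_kz_k(l)^2 .$$
The references (2) are conditionally Gaussian with bounded variance. Hence every moment of $\|w(n)\|$ is bounded, uniformly in $n$ and large $d$. Telescoping gives $\langle\mathcal DU\rangle\to0$ and $\langle\mathcal DV\rangle\to0$.

The reference differs from $ax^Tw$ by a variable of standard deviation at most $C|\hat\beta-\beta|$. In a locked regime, this difference contributes $o(1)$ to the averages of (13) and (14).

Let $w_\parallel$ be the orthogonal projection of $w$ onto $h$, and let $\theta_\parallel=S^Tw_\parallel$. The average of (14) shows that
$$\langle\|\theta-\theta_\parallel\|^2\rangle\to0,\qquad \Big\langle\int_0^1\|\theta_v-(1-v)\theta_\parallel\|^2dv\Big\rangle\to0 .$$
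Split the integral in (13) as in (15). For $\kappa=0$, the average of the term containing it is
$$2(1-a)\langle\|w_\parallel\|^2\rangle\int_0^1v^{1-2a}dv+o(1)=\langle\|w_\parallel\|^2\rangle+o(1).$$
For the reference $ax^Tw$ we have $\sigma^2=(Ma^2-2a)w^TRw+\|w\|^2$. Consequently
$$\langle\sigma^2\rangle=\chi\langle\|w_\perp\|^2\rangle+(\beta^{-1}-1)\langle\|w_\parallel\|^2\rangle+o(1).$$
The average of (13) now reads
$$(1-\Gamma)\langle\|w_\perp\|^2\rangle=(\beta^{-1}-1)A\,\langle\|w_\parallel\|^2\rangle+o(1).\tag{20}$$
The two averages in (20) add up to $\langle\|w\|^2\rangle+o(1)$, which is bounded away from zero in a locked regime. This excludes $\Gamma>1$ and proves (4).

### 6.2. Existence of a locked regime

Let $\Gamma<1$ and let $\Psi$ be stationary. We first study the linear bank $w^\circ$ with reference $ax^Tw^\circ$, in which the eigenvalue is frozen at its true value. We start it at $\bar h=h/\|h\|$.

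The error $\delta=w^\circ-\bar h$ has references $ax^T\delta+\nu_k$, where $\nu_k=ax^T\bar h-x_k^T\bar h_k$. The variable $\nu_k$ is uncorrelated with $x_k$, and its variance $s_k$ does not depend on $d$.

By (14), $U(\delta)=o_P(1)$ on bounded time intervals. Since $\|\partial_v\delta_v\|\le CK^2\|\delta\|$, we also have $\sup_v\|\theta_v\|=o_P(1)$. Writing $X_k(t)=\|\delta_k\|^2$, the error variance of filter $k$ is therefore
$$(1-2a)X_k+a^2\sum_lX_l+s_k+o_P(1).$$

By (11) and Section 4.4, the processes $X_k$ are tight, and their limit points are continuous with at most exponential growth. Integrate (13) for filter $k$ against $e^{-\kappa t}$. For large $\kappa$, the Laplace transforms of any limit point satisfy
$$I_\kappa\hat X_k=A_\kappa\Big[(1-2a)\hat X_k+a^2\sum_l\hat X_l+\frac{s_k}{\kappa}\Big].$$
Because $A_\kappa\le I_\kappa/\kappa$, this system has a unique solution for large $\kappa$. Thus $X_k$ has a deterministic limit $\bar X_k(t)$. This limit is bounded, by (12), (13) with $\kappa=0$, and $\Gamma<1$.

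Compare $w^\circ$ with a copy restarted from $\bar h$ at time $t'$ on the same data. Their difference has negligible $\theta_v$, so (13) makes it decay exponentially. By stationarity,
$$|\bar X_k(t+t')-\bar X_k(t)|\le Ce^{-ct}\quad\text{for all }t'\ge0 .$$

The law of $\delta$ is invariant under rotations of the uncorrelated coordinates of each set. With $R_{kk}$ denoting the original covariance blocks, it follows that
$$\|w^\circ\|_*^2=\|\bar h\|_*^2+\sum_k\bar X_k(t)\,\tfrac1d\operatorname{Tr}R_{kk}^{-1}+o_P(1).$$
After multiplying $w^\circ$ by a bounded deterministic factor, we obtain $\|w^\circ\|_*=\beta+O(e^{-ct})+o_P(1)$.

Finally, start CCA–RLS from the state $(\Psi,w^\circ)$ at time $t_1$. The reference of the bank $w-w^\circ$ has standard deviation at most
$$C\big(\|w-w^\circ\|+\big|\|w^\circ\|_*-\beta\big|\big).$$
Eq. (13) and Gronwall's inequality give
$$|\hat\beta-\beta|\le Ce^{Ct_2-ct_1}+o_P(1)\quad\text{on }[t_1,t_1+t_2].$$
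On the event $\|w^\circ(t_1)\|>C$, whose probability vanishes, use $h$ as the initial vector instead. The moment bounds of Section 6.1 then apply and turn convergence in probability into mean square convergence. Letting $t_2\to\infty$ sufficiently slowly with $d$, and taking $t_1=t_2^2$, produces a locked regime. □

## 7. Comparison with other techniques

Table 1 lists solutions of $\Gamma=1$. They are evaluations of (3), not simulation results.

**Table 1.** Critical value $\gamma^*$ of $d(1-\lambda)$

| | $M=2$ | $M=3$ | $M=4$ | $M=10$ |
|---|---|---|---|---|
| $\rho=1$ | 4.14 | 5.69 | 7.07 | 14.3 |
| $\rho=0.5$ | 1.57 | 2.03 | 2.45 | 4.53 |
| $\rho=0.2$ | 0.49 | 0.57 | 0.65 | 1.09 |

For fixed $M$, expanding (3) gives $\gamma^*\sim2\rho$ as $\rho\to0$. A locked regime for weakly correlated data therefore needs a memory $1/(1-\lambda)$ of at least about $d/(2\rho)$ samples.

### 7.1. CCA with stored cross-correlation matrices

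Under the assumptions of Theorem 1, the first $Md$ samples almost surely span the range of $R$. From then on, the multiples of $h$ are the only vectors whose outputs agree on every sample. The exact solution of the unregularized, exponentially weighted CCA problem is thus $\pm h$ for every $\lambda$. The failure in Theorem 1(b) is caused by the learning rule and not by a lack of information in the data.

### 7.2. Supervised RLS

The error of a supervised filter with reference noise of unit variance has $p=0$ and $\sigma^2=\|w\|^2+1$. Averaging (13) with $a=0$ and $\kappa=0$ gives the misadjustment
$$\frac{\gamma}{1-e^{-\gamma}}-1,$$
which is finite for every $\gamma$ but grows like $\gamma$.

This explains the size of the limit. In CCA–RLS the misadjustment is fed back after averaging over $M$ filters, so the loop gain should reach one near $\gamma=M$. Indeed, for $\rho=1$ and $M>2$, the equation $\Gamma=1$ is equivalent to
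$$\int_0^1v^{-2/M}e^{-\gamma v}dv=\frac{M}{(M-1)(M-2)},$$
and hence $\gamma^*/M\to1$ as $M\to\infty$.

## 8. Conclusions

For the high-dimensional Gaussian model A.1–A.4, the forgetting factor of CCA–RLS has a sharp limit that its mean ODE does not reveal. With a noiseless common signal and no other exact relation, this limit separates almost sure convergence from almost sure failure. With noisy data, it decides whether a locked regime exists, and the same integral gives the error of that regime.

We have not proved that the locked regime attracts other initial states when $\rho<1$. The dimension $d_0$ in Theorem 1 is not explicit, and we give no bound on the time needed to enter the region of exponential convergence. Unequal dimensions, a number of correlated components proportional to $d$, and the deflated solutions remain to be studied.

## Appendix A. Proof of Lemma 1

It suffices to treat one block, $\Psi=\varepsilon\sum_{j\ge0}\lambda^jx_jx_j^T$, where $j$ now indexes past samples. We use two standard bounds for matrices with independent standard Gaussian entries:

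- A $d\times d$ matrix has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001).
- A $d\times4d$ matrix has smallest singular value below $t\sqrt d$ with probability at most $(2t)^{3d+1}$ (Halko, Martinsson, & Tropp, 2011, Proposition A.3).

Apply the first to consecutive groups of $d$ samples, whose weights are at most $\varepsilon e^{-\gamma i}$ in group $i\ge0$. Apply the second to the latest $4d$ samples. This proves the statements about $K$.

Fix $\zeta>0$ and put $\hat g=d^{-1}\operatorname{Tr}G$. Let $G_{(j)}$ be the resolvent without sample $j$, and let $\tau_j=\varepsilon\lambda^jx_j^TG_{(j)}x_j$. The matrix inversion lemma gives
$$1-\zeta\hat g=\frac1d\sum_j\frac{\tau_j}{1+\tau_j}.$$
The variance of a Gaussian quadratic form and the bound $|\operatorname{Tr}(G-G_{(j)})|\le1/\zeta$ give $E|\tau_j-\gamma\lambda^j\hat g|\le C_\zeta\lambda^jd^{-1/2}$. Replacing the sum by an integral,
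$$\zeta\hat g+\gamma^{-1}\log(1+\gamma\hat g)=1+o_P(1).$$
The left side is strictly increasing in $\hat g$ and equals $1$ at $g$. Hence $\hat g\to g$ in probability. Orthogonal invariance of the law of $G$ gives the third approximation in (6).

With $s=(1+\zeta)^{-1}$, the matrix $(1+\zeta)G=(s\Psi+(1-s)I)^{-1}$ is $CK^3$-Lipschitz in $s\in[0,1]$. Both convergences are therefore uniform with the weight $1+\zeta$, and they extend to $\zeta=0$.

The second approximation in (6) follows for fixed $\zeta>0$ from $\zeta\Psi^{-1}G=\Psi^{-1}-G$. It is uniform by the same Lipschitz argument. Since $\eta\le CK^2$, convergence in $L^q$ follows. □

## Appendix B. Global convergence

Fix a large $d$. Constants in this appendix may depend on it. Choose coordinates in which every $h_k$ is the same multiple of $e_1$. By the rank assumption, the support of $x$ is the space $\mathcal R$ of vectors whose blocks have equal first coordinates.

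Let $\pi(\Psi,w)$ be the probability of the convergence asserted in Theorem 1(a). By Section 5.2, $\pi\ge1/2$ near $(I,\pm h)$.

*Step 1: $\pi$ has a positive lower bound near every state with $h^Tw\neq0$.* By continuity of the recursion, it suffices to find finitely many samples in $\mathcal R$ that bring such a state arbitrarily close to $(I,h)$ or $(I,-h)$ while keeping $w\ne0$.

First apply $m$ zero samples. These multiply $\Psi$ by $\lambda^m$ and leave $w$ unchanged. Then, with $b>0$, apply
$$x(i)=(b\lambda^i/\varepsilon)^{1/2}[e_i^T,\dots,e_i^T]^T,\qquad i=1,\dots,d .$$
As $m\to\infty$, each filter fits these samples exactly, with the least change from its initial value in the $\Psi_k(0)$ norm. The first sample fixes the first coordinate of every $w_k$ at the average of the first coordinates of the $\hat h_k(0)$, which is nonzero. The state therefore tends to $(b\lambda^dI,\bar w)$, where $h^T\bar w\ne0$ and $\bar w$ does not depend on $b$.

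Next write $R=\sum_{i=1}^Jf_if_i^T$ with $f_i\in\mathcal R$. From a state with $\Psi=\psi I$, apply the samples $(s\psi\lambda^i/\varepsilon)^{1/2}f_i$, $i=1,\dots,J$, with $s$ small. Afterwards $\Psi=\lambda^J(1+s)\psi I$, and $w$ has moved by $s(aR\hat h-w)+O(s^2)$, independently of $\psi$. Repeating this cycle approximates, on any finite interval, the ODE of Vía et al. (2007),
$$\dot w=aRw/\|w\|_*-w .$$
Its solution is bounded and satisfies
$$w(t)=e^{-t}\exp\Big(aR\int_0^t\|w\|_*^{-1}\Big)\bar w .$$
Hence its direction, and then $w$ itself, converges to $h$ or $-h$. Choose the cycles so that $w$ ends near this limit. Then choose $b$ so that the final limiting matrix is $I$, and finally take $m$ large.

*Step 2: a compact subset of $\{\Psi\succ0,\ h^Tw\ne0\}$ is visited infinitely often.* By (1), $\|\Psi(n)w(n)\|\le o(1)+C\operatorname{Tr}\Psi(n)$. Thus, almost surely, $K\le K_0$ and $\|w\|\le C$ infinitely often.

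Let $q$ be the orthogonal projection of $a\hat h$ onto $\mathcal R$. The next iterate $w^+$ satisfies
$$h^Tw^+=h^Tw+\varepsilon\sum_k\frac{(h_k^T\Psi_k^{-1}x_k)(x^Tq-x_k^Tw_k)}{\lambda+\varepsilon x_k^T\Psi_k^{-1}x_k}.$$
For any pair $(w,q)\ne0$ with $q\in\mathcal R$, this rational function of $x\in\mathcal R$ is not identically zero.

Indeed, suppose that it vanishes. Taking $x=0$ gives $h^Tw=0$. The denominators are pairwise nonproportional irreducible polynomials, so each divides its numerator. The numerators are homogeneous quadratics, so they must vanish. Then $x_k^Tw_k=x^Tq$ on $\mathcal R$ for all $k$, which makes $w$ a multiple of $h$. Hence $w=q=0$.

Normalize $(w,q)$ by $\nu=\|w\|+\|q\|$ and use compactness. With probability bounded below, the next state has $K\le C$, $\|w^+\|\le C\nu$ and $|h^Tw^+|\ge c\nu$. On this event $|h^T\hat h^+|\ge c$, so the new value of $\nu$ is bounded below. A second such step gives $|h^Tw|\ge c$, with $K$ and $\|w\|$ bounded. The conditional Borel–Cantelli lemma completes this step.

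By Steps 1 and 2, $\limsup_n\pi(\Psi(n),w(n))>0$ almost surely. By Lévy's zero–one law, this sequence converges to the indicator of the convergence event. That event therefore has probability one. □

## References

Bhatia, K., Pacchiano, A., Flammarion, N., Bartlett, P. L., & Jordan, M. I. (2018). Gen-Oja: A two-time-scale approach for streaming CCA. arXiv:1811.08393.

Collins-Woodfin, E., Seroussi, I., García Malaxechebarría, B., Mackenzie, A. W., Paquette, E., & Paquette, C. (2024). The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. arXiv:2405.19585.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces: Vol. 1* (pp. 317–366). Amsterdam: North-Holland.

Gao, C., Garber, D., Srebro, N., Wang, J., & Wang, W. (2019). Stochastic canonical correlation analysis. *Journal of Machine Learning Research*, *20*(167), 1–46.

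Halko, N., Martinsson, P. G., & Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, *53*(2), 217–288.

Hotelling, H. (1936). Relations between two sets of variates. *Biometrika*, *28*, 321–377.

Kettenring, J. R. (1971). Canonical analysis of several sets of variables. *Biometrika*, *58*, 433–451.

Ljung, L. (1977). On positive real transfer functions and the convergence of some recursive schemes. *IEEE Transactions on Automatic Control*, *22*(4), 539–551.

Michel, P., Mischler, S., & Perthame, B. (2005). General relative entropy inequality: An illustration on growth models. *Journal de Mathématiques Pures et Appliquées*, *84*(9), 1235–1260.

Pafka, S., Potters, M., & Kondor, I. (2004). Exponential weighting and random-matrix-theory-based filtering of financial covariance matrices for portfolio optimization. arXiv:cond-mat/0402573.

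Sayed, A. H. (2003). *Fundamentals of adaptive filtering*. Hoboken: Wiley.

Vakili, A., & Hassibi, B. (2008). A Stieltjes transform approach for analyzing the RLS adaptive filter. In *Proc. of the 46th Allerton conference on communication, control, and computing*.

Vía, J., Santamaría, I., & Pérez, J. (2007). A learning algorithm for adaptive canonical correlation analysis of several data sets. *Neural Networks*, *20*, 139–152.

Wang, C., Eldar, Y. C., & Lu, Y. M. (2018). Subspace estimation from incomplete observations: A high-dimensional analysis. arXiv:1805.06834.

Xiao, W., & Honig, M. L. (2005). Large system transient analysis of adaptive least squares filtering. *IEEE Transactions on Information Theory*, *51*(7), 2447–2474.
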